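# A Complexity Theory for the No-Critical-Point Condition: What the Upper Gradient Bound Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Song, Tao and Zhang analyze Federated Average (FedAvg) for $(a,b)$-semi-smooth losses that satisfy the two-sided condition $\tau_1^2L\le\|\nabla L\|^2\le\tau_2^2L$. Their round bound is at least linear in $\kappa=b/\tau_1^2$. Known lower bounds do not show that this is necessary, because they need the ratio $\rho=\tau_2/\tau_1$ to be of order $\sqrt\kappa$.

We determine how far the bound can be improved. For all $\kappa$ and $\rho$ above universal constants, the optimal number of sequential steps of a deterministic first-order algorithm is, up to constant factors,
$$
\kappa\cdot\exp\Big(-\Theta\Big(\frac{\sqrt{\log\kappa}}{\rho}\Big)\Big)\cdot\log\frac1\epsilon .
$$
The lower bound holds for smooth losses, identical clients and any number of clients. The upper bound needs only semi-smoothness and the two-sided condition. Hence a bounded ratio saves more than any power of $\log\kappa$ but less than any power of $\kappa$. The linear rate is optimal exactly when $\rho=\Omega(\sqrt{\log\kappa})$.

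## 1 Introduction

In federated learning, clients compute gradients on their own data and a server combines the results. Most analyses of FedAvg [MMR+17] assume a smooth loss, which excludes ReLU networks. Li, Song, Tao and Zhang [LSTZ22] instead adapt conditions from the theory of over-parameterized networks [AZLS19]. One of these is the *no-critical-point* condition
$$
\tau_1^2L(U)\le\|\nabla L(U)\|^2\le\tau_2^2L(U).
$$
The left inequality is the Polyak–Łojasiewicz (PL) inequality. The right one says that $\sqrt L$ is Lipschitz, and [LSTZ22] use it to control the drift of local updates.

The contraction rate in their main theorem is at most $\tau_1^2/(64b)$, for every choice of step sizes and number of local steps. Their round bound is therefore at least of order $\kappa\log(1/\epsilon)$. Under the PL inequality alone, this order is optimal [YFL23]. However, for a prescribed ratio $\rho$, that lower bound gives only $\Omega(\min\{\kappa,\rho^2\}\log(1/\epsilon))$.

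The gap matters, because a bounded ratio is a strong geometric restriction. It forces every arc of the gradient flow to be at most $\rho$ times as long as its chord. One might hope to extrapolate along such paths and remove most of the dependence on $\kappa$. This leads to the question:

> *How much faster can we optimize when the gradient is bounded on both sides?*

**Our Contributions.**

- We prove a lower bound of $\Omega(\kappa e^{-C\sqrt{\log\kappa}/\rho}\log(1/\epsilon))$. For a large constant $\rho$, this raises the known dependence on $\kappa$ from $\Omega(1)$ in [YFL23] to $\kappa^{1-o(1)}$. It also reduces the ratio needed for a linear lower bound from $\sqrt\kappa$ to $\sqrt{\log\kappa}$.
- We give an algorithm with $O(\kappa e^{-c\sqrt{\log\kappa}/\rho}\log(1/\epsilon))$ rounds. So the subpolynomial factor in the lower bound cannot be removed.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the results, and Section 5 explains the ideas. Sections 6 and 7 prove the lower and upper bounds. Section 8 lists what remains open.

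## 2 Related Work

**PL-type conditions.** Gradient descent converges linearly under the PL inequality [Pol63, KNS16]. The closest work to ours is by Yue, Fang and Lin [YFL23], who prove that its rate is optimal among deterministic methods. Masiha, Kiyavash and Thiran [MKT26] extend this to other PL exponents and to stochastic oracles. Neither paper restricts $\tau_2$ beyond what smoothness implies. Guille-Escuret et al. [GGGM21] study gradient descent under pairs of upper and lower conditions, including upper versions of PL. Hermant [Her26] obtains acceleration under an additional aiming condition.

**Lower bounds for stationary points.** In the length-$T$ chain of Carmon, Duchi, Hinder and Sidford [CDHS20], the upper and lower gradient bounds differ by a factor of order $\sqrt T$. Kornowski's bound for Goldstein stationarity [Kor26] has a similar restriction: the number of outer descent steps is at most the squared ratio of the Lipschitz constant to the tolerance. The instances of Kornowski and Shamir [KS22] have a bounded gradient ratio away from their minimizers, but they are nonsmooth.

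**Borrowed techniques.** Zero-chains and resisting rotations come from [NY83, CDHS20]. Our product-form links are modeled on [CDHS20], and our geometrically shrinking stages follow [YFL23]. The analysis of our algorithm adapts the dyadic variance argument of selective prediction [Dru13, QV19]. To our knowledge, the construction in Sections 6.1 and 6.2 and both complexity bounds are new.

## 3 Preliminary

**Notations.** Norms are Euclidean, $t_+=\max\{t,0\}$, and vector inequalities are coordinatewise. The letters $c,C$ denote positive universal constants that may change from line to line.

**Problem formulation.** There are $N$ clients with differentiable losses $L_1,\dots,L_N$ on $\mathbb R^d$. Their average $L$ is nonnegative. The goal is to output $W$ with $L(W)\le\epsilon L(0)$.

**Algorithm.** An algorithm runs for $R$ rounds. In each round, every client makes $K$ successive queries for the exact value and gradient of its loss, and then all information is shared. The queries and the output are arbitrary deterministic functions of the available information, and the algorithm must work in every dimension. We call $KR$ the number of *sequential steps*. FedAvg with exact gradients is one such algorithm.

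**Assumption 3.1** ([LSTZ22]). For all $U,W\in\mathbb R^d$:

- *Semi-smoothness:* $L(W)\le L(U)+\langle\nabla L(U),W-U\rangle+b\|W-U\|^2+a\|W-U\|L(U)^{1/2}$.
- *No critical point:* $\tau_1^2L(U)\le\|\nabla L(U)\|^2\le\tau_2^2L(U)$.
- *Semi-Lipschitz:* $\|\nabla L(W)-\nabla L(U)\|^2\le\beta^2\|W-U\|^2+\alpha^2\|W-U\|L(U)^{1/2}$.

A finite function $H$ is *$\gamma$-weakly convex* if $H+\frac\gamma2\|\cdot\|^2$ is convex. We use the standard sum, maximum and chain rules for subdifferentials of such functions [RW98, Chapter 10]. We also use the following standard fact (see [DD19]).

**Fact 3.2** (Moreau envelope). Let $H$ be $(\Lambda/2)$-weakly convex, and let $L(X)=\min_{X'}\{H(X')+\frac\Lambda2\|X-X'\|^2\}$. The minimizer $X'$ is unique and is a $2$-Lipschitz function of $X$. Moreover, $\nabla L(X)=\Lambda(X-X')\in\partial H(X')$. In particular, $\nabla L$ is $3\Lambda$-Lipschitz.

## 4 Framework with Two Condition Numbers

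### 4.1 The two ratios

We measure a problem by
$$
\kappa=b/\tau_1^2,\qquad \rho=\tau_2/\tau_1\ge1 .
$$
Both are unchanged when the loss or the variable is rescaled. Our upper bound assumes $a\le\tau_1/2$. This covers the range treated in [LSTZ22], whose proofs use either $a\tau_2\le\tau_1^2/2$, or $a\le\tau_1^2/10$ with $\tau_1<1$.

### 4.2 Our results

**Theorem 4.1** (Main result). There are universal constants $c,C,\kappa_0,\rho_0$ with the following property. Let $\kappa\ge\kappa_0$, $\rho\ge\rho_0$, $0<\epsilon\le1/16$ and $N\ge1$. For every algorithm with
$$
KR< c\,\kappa\exp\big(-C\sqrt{\log\kappa}/\rho\big)\log(1/\epsilon),
$$
there is an instance $L_1=\dots=L_N=L$ on which its output satisfies $L(W)>\epsilon L(0)$. The loss $L$ has a $b$-Lipschitz gradient and satisfies Assumption 3.1 with $a=\alpha=0$ and $\beta=b$.

**Theorem 4.2** (Matching algorithm). Let $\kappa\ge1$, $a\le\tau_1/2$ and $0<\epsilon\le1/2$. There is an algorithm with $K=1$ and
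$$
R\le C\,\kappa\exp\big(-\sqrt{\log\kappa}/(160\rho)\big)\log(1/\epsilon)
$$
that outputs $W$ with $L(W)\le\epsilon L(0)$ whenever $L$ satisfies the first two conditions of Assumption 3.1.

The two theorems together give the following.

**Corollary 4.3.** Let $a\le\tau_1/2$, $\beta\ge b$, $\rho\ge\rho_0$, $\epsilon\le1/16$ and $\kappa\to\infty$. The optimal number of sequential steps under Assumption 3.1 is $\Theta(\kappa\log(1/\epsilon))$ if and only if $\rho=\Omega(\sqrt{\log\kappa})$. For fixed $\rho$, it is $\kappa e^{-\Theta(\sqrt{\log\kappa})}\log(1/\epsilon)$.

## 5 Proof Sketch

This section is informal, and the proofs do not rely on it.

### 5.1 One clock (simplified)

Think of maximizing an $O(1)$-Lipschitz *gain* of height $n$, whose coordinates are revealed one cell at a time. If the first $j$ cells allow a gain of only $j$, then a point $x$ with gain $p$ must have $\|x_{>j}\|\gtrsim p-j$ for all $j<p$. We call $p$ a *clock*.

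Advancing the clock enlarges these tails on $\log n$ dyadic scales at once. A unit of gain thus costs distance $\sqrt{\log n}$, which corresponds to $\rho\approx\sqrt{\log n}$.

### 5.2 Many clocks, Theorem 4.1

**Sharing the movement.** We run $k$ clocks, where clock $i$ earns about $2^i$ per cell. One movement of length $O(\sqrt{\log n}+k)$ advances all of them and gains $\Omega(k)$. The ratio drops to $O(1+\sqrt{\log n}/k)$, while the number of cells drops to $n2^{-k}$. So we take $k\approx\sqrt{\log n}/\rho$.

**Removing critical points.** A maximum over clock positions could have saddle points. We avoid them by passing to a function that is concave and increasing in the *squared* cell norms. Every gradient contribution then has the same sign, so none can cancel.

**Smoothing.** Finally, we link the coordinates into a chain, stack rescaled copies, and take a Moreau envelope.

## 6 Proof of Our Lower Bound

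Fix integers $k\ge1$, $T\ge2$ and $r\ge2$, and put
$$
S_i=80\cdot2^i,\qquad n=S_kT,\qquad \mu=10^4r^2,\qquad\delta=10^{-4}.
$$
Throughout, we assume
$$
\log n\le k^2r^2. \tag{1}
$$

### 6.1 Clocks

A *configuration* is a real vector $P=(p_1,\dots,p_k)$ with $p_1\ge\dots\ge p_k\ge p_{k+1}:=0$. For $t\ge0$, define
$$
q_i(t)=S_i\big(p_i-\max\{t,p_{i+1}\}\big)_+,\qquad Q_i=q_i(0),
$$
$$
V=\sum_{i=1}^k q_i,\qquad Z=\sum_{i=1}^k\frac{q_i^2}{Q_i},\qquad Y=\sum_{i=1}^k\Big(q_i^2+k\frac{q_i^3}{Q_i}\Big).
$$
Terms with $Q_i=0$ are zero. We think of $V(t)$ as the gain stored beyond position $t$, and of $Y(t)$ as the squared norm needed to store it.

These functions are Lipschitz, nonincreasing, and zero for $t\ge p_1$. On $(p_{i+1},p_i)$ only $q_i$ varies, and there
$$
m:=-Y'=S_i\big(2q_i+3kq_i^2/Q_i\big).
$$

**Lemma 6.1** (Truncation). For every $t\ge0$ we have $V(t)^2\le2Y(t)$. The configuration $\hat P$ with $\hat p_i=\min\{p_i,t\}$ satisfies $\hat V(0)=V(0)-V(t)$, and $\hat m\le m\mathbf 1_{(0,t)}$ almost everywhere.

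*Proof.* At most one index has $0<q_i(t)<Q_i$. Let $q$ be that value, or $0$ if there is none. Let $I$ be the set of indices with $q_i(t)=Q_i$. By Cauchy–Schwarz,
$$
V(t)^2\le2q^2+2k\sum_{i\in I}Q_i^2\le2Y(t).
$$
Truncation keeps the intervals $(p_{i+1},p_i)$ to the left of $t$ and deletes those to the right. On an interval cut by $t$, it lowers $q_i$ and $Q_i$ by the same amount $q_i(t)$. Hence neither $q_i$ nor $q_i/Q_i$ increases. This gives both claims about $\hat P$. ∎

Let $\mathcal W=\{w\in\mathbb R^T:0\le w_1\le\dots\le w_T\le1\}$, with the conventions $w_0=0$ and $w_{T+1}=w_T$. We identify $w$ with the step function $w(t)=w_{\min\{\lceil t\rceil,T\}}$. Integrals are over $(0,\infty)$ unless stated otherwise. If $A$ is Lipschitz, nonincreasing and eventually zero, summation by parts gives
$$
\int w|A'|=\sum_{j=0}^{T-1}(w_{j+1}-w_j)A(j). \tag{2}
$$

**Lemma 6.2** (Advancing all clocks). Let $w\in\mathcal W$, and let $P$ satisfy $w(p_1+1)\le\delta$. Then some configuration $P^+$ satisfies
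$$
V^+(0)-\int wm^+\ \ge\ V(0)-\int(w+\mu w^2)m+10 .
$$

*Proof.* Let $h=80/k$ and $p_i^+=p_i+h/S_i$ for $i\le k$. Then
$$
q_i^+\le q_i+h,\qquad Q_i^+\ge Q_i+h/2,\qquad p_1^+\le p_1+1.
$$
In particular, $V^+(0)\ge V(0)+40$. Since $q_i\le Q_i$,
$$
\frac{(q_i+h)^3}{Q_i+h/2}\le\frac{q_i^3}{Q_i}+3h\frac{q_i^2}{Q_i}+5h^2 .
$$
Summing over $i$ gives
$$
Y^+\le Y+2hV+240Z+38400\cdot\mathbf 1_{[0,p_1+1)}. \tag{3}
$$
Put $E=(\int w^2m)^{1/2}$.

*Bounding $\int w|V'|$.* Apply (2) with weights $w^2$ to the inequality $V^2\le2Y$. This gives $\int w^2V|V'|\le E^2$. Also $V(0)\le V(T)+n$, because $|V'|\le S_k$. We split the integral into three parts.

- On $\{V>V(T)+1\}$ we have $\int|V'|/V\le\log n$. By Cauchy–Schwarz and (1), this part is at most $krE$.
- On the rest of $(0,T]$, the function $V$ varies by at most $1$, and $w\le\delta$ wherever $V'\ne0$. This part is at most $\delta$.
- The part on $(T,\infty)$ equals $w_TV(T)\le w_T\sqrt{2Y(T)}\le\sqrt2E$.

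*Bounding $\int w|Z'|$.* Let $E_i^2=\int_{p_{i+1}}^{p_i}w^2m$. Then
$$
\int w|Z'|=\sum_i\int_{p_{i+1}}^{p_i}w\,\frac{2S_iq_i}{Q_i}\le\sum_iE_i\sqrt{\frac4{3k}}\le2E,
$$
where the second step uses Cauchy–Schwarz and $m\ge3kS_iq_i^2/Q_i$, and the last step uses $\sum_iE_i\le\sqrt kE$.

*Putting together.* By (2), (3) and these two bounds,
$$
\int w(m^+-m)\le\frac{160}k\big((kr+\sqrt2)E+\delta\big)+480E+38400\delta\le900rE+4\le\mu E^2+29,
$$
where the last step uses $900rE\le25+8100r^2E^2$. Since $40-29\ge10$, the lemma follows. ∎

### 6.2 A concave potential

For $\lambda\ge0$, write $w^{[\lambda]}=w/(1+\lambda w)$ coordinatewise. This map preserves $\mathcal W$ and is increasing and concave in $w$. It is nonincreasing in $\lambda$, and $(w^{[\lambda]})^{[\lambda']}=w^{[\lambda+\lambda']}$. Define
$$
\operatorname{val}_w(P,\lambda)=V(0)-8\lambda-\int w^{[\lambda]}m,\qquad
\phi(w)=\sup_{P,\ \lambda\ge0}\operatorname{val}_w(P,\lambda),
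$$
$$
G(y)=\min_{w\in\mathcal W}\{\phi(w)+\langle w,y\rangle\}. \tag{4}
$$
The function $\phi:\mathcal W\to[0,\infty]$ is convex and lower semicontinuous. For $w=(0,\dots,0,1)$, Lemma 6.1 gives
$$
\operatorname{val}_w(P,\lambda)\le n+V(T)-\frac{V(T)^2}{2(1+\lambda)}-8\lambda\le n+\frac12 .
$$
So $G$ is finite and concave on $\mathbb R^T$. By Fenchel duality, its supergradients at $y$ are exactly the minimizers in (4). For $y\ge0$,
$$
0\le G(y)\le n+1+y_T. \tag{5}
$$

**Lemma 6.3** (Two-sided bound on the weights). Let $y\ge0$, and let $w$ be a minimizer in (4).

1. We have $\sum_jw_j^2y_j\le8$.
2. Suppose $J\in\{0,\dots,T\}$ and $w_{J+1}\le\delta$. Put $\omega_j=\min\{1,12\mu w_j^2\}$ for $j\le J$, and $\omega_j=1$ for $j>J$. Then $\langle\omega,y\rangle\ge8$.

*Proof.* For $\eta>0$, the definition of $\phi$ gives $\phi(w^{[\eta]})\le\phi(w)+8\eta$. Minimality then gives $\langle w-w^{[\eta]},y\rangle\le8\eta$. Dividing by $\eta$ and letting $\eta\to0$ proves part 1.

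For part 2, decrease $J$ until $12\mu w_j^2<1$ for all $j\le J$. This preserves the hypothesis and does not change $\omega$. For $j\le J$, set
$$
v_j=w_j+\mu w_j^2\le\tfrac16,\qquad u_j=\frac{v_j}{1-3v_j}.
$$
For $j>J$, set $u_j=1$. Then $u\in\mathcal W$. For $j\le J$ we have $u_j^{[3]}=v_j$ and
$$
u_j-w_j\le\mu w_j^2+6v_j^2\le(2\mu+12)w_j^2\le\omega_j.
$$
Thus $u-w\le\omega$. By minimality of $w$, it suffices to show $\phi(u)\le\phi(w)-8$.

Fix $(P,\lambda)$ and write $\bar\lambda=1+\lambda$. Let $t_0=J$ if $J<T$. Let $t_0=\infty$ if $J=T$, with $V(\infty)=Y(\infty)=0$. Beyond $t_0$ we have $u^{[\lambda]}=1/\bar\lambda$. By Lemma 6.1, the truncation $\hat P$ at $t_0$ satisfies
$$
\operatorname{val}_u(\hat P,\lambda)-\operatorname{val}_u(P,\lambda)\ge\frac{Y(t_0)}{\bar\lambda}-\sqrt{2Y(t_0)}\ge-\frac{\bar\lambda}2. \tag{6}
$$
If $Y(t_0)>2\bar\lambda^2$, the middle expression is positive, and we may replace $P$ by $\hat P$. So assume $Y(t_0)\le2\bar\lambda^2$.

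*Case $\lambda\ge3$.* Up to $t_0$ we have $u^{[2]}\ge v\ge w$, and hence $w^{[\lambda-2]}\le u^{[\lambda]}$. Beyond $t_0$,
$$
w^{[\lambda-2]}-u^{[\lambda]}\le\frac1{\bar\lambda-2}-\frac1{\bar\lambda}\le\frac4{\bar\lambda^2}.
$$
Therefore $\phi(w)\ge\operatorname{val}_w(P,\lambda-2)\ge\operatorname{val}_u(P,\lambda)+16-8$.

*Case $\lambda<3$.* We have
$$
\operatorname{val}_u(P,\lambda)\le\operatorname{val}_u(\hat P,\lambda)+2\le\hat V(0)-\int(w+\mu w^2)\hat m+2\le\phi(w)-8,
$$
where the first step is (6), the second uses $u^{[\lambda]}\ge v$ up to $t_0$, and the last is Lemma 6.2. That lemma applies because $w(\hat p_1+1)\le w_{J+1}\le\delta$. ∎

### 6.3 A chain with bounded gradient ratio

Let $M=r^2(T-1)$ and $B=r^2n$. Assign index $i\in\{0,\dots,M\}$ to cell $j(i)=1+\lfloor i/r^2\rfloor$. Cell $T$ contains only the index $M$. Define
$$
\psi(t)=(t-1)_+^2,\qquad\chi=\frac{\psi}{1+\psi},\qquad\sigma(t)=2+\tanh t .
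$$
For $x=(x_0,\dots,x_M)$, put
$$
z_j=\frac1{r^2}\sum_{j(i)=j}\psi(x_i),\qquad
y_j=z_j+\frac1{r^2}\sum_{j(i)=j-1}\chi(x_i)\sigma(x_{i+1}),\qquad F(x)=r^2G(y).
$$
By (5), $F\ge0$. If $x_M\le2$, then $y_T\le4$, and so $F\le2B$.

For each $w\in\mathcal W$, the function $x\mapsto r^2\langle w,y\rangle$ has gradient $g\ge0$ given by
$$
g_i=w_{j(i)}\psi'(x_i)+w_{j(i)+1}\chi'(x_i)\sigma(x_{i+1})+w_{j(i-1)+1}\chi(x_{i-1})\sigma'(x_i). \tag{7}
$$
The second term is absent for $i=M$, and the third is absent for $i=0$.

Each $g_i$ is a $C$-Lipschitz function of three consecutive coordinates, so $g$ is $C$-Lipschitz. Hence $-F$ is $C$-weakly convex, as a supremum of $C$-weakly convex functions. By the chain rule, its subgradients are the vectors $-g$ with $w$ a minimizer in (4).

**Lemma 6.4.** Let $-g\in\partial(-F)(x)$.

1. We have $\|g\|\le18r$. Also $g_i\le8(x_i)_++\chi(x_{i-1})$, with the last term absent for $i=0$.
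2. If $x_0\ge2$ and $x_1,\dots,x_M\ge-1$, then $\|g\|\ge c$. If moreover $x_0=2$, this remains true after deleting $g_0$.

*Proof.* We have $(\psi')^2=4\psi$, $(\chi')^2\le4\chi$, $1\le\sigma\le3$ and $0<\sigma'\le1$. Squaring (7) and summing gives
$$
\|g\|^2\le39r^2\sum_jw_j^2y_j\le312r^2,
$$
where the last step is Lemma 6.3. The coordinate bound follows from $\chi'\le\psi'$. This proves part 1.

For part 2, let $J$ be the largest cell with $\sum_{j(i)\ge J}\psi(x_i)\ge1$. It exists because $x_0\ge2$.

*Case $w_{J+1}>\delta$.* If $J=T$, then $g_M\ge2\delta$. Otherwise $x_M<2$, and there are two possibilities.

- Some index $i$ with $j(i)\ge J$ has $x_i\ge2$. Take the last such index. Then $x_{i+1}\in[-1,2)$, where $\sigma'\ge1/15$. Hence $g_{i+1}\ge\delta/30$.
- Every index with $j(i)\ge J$ has $x_i<2$. Since $\chi'\ge\psi'/4$ on $(-\infty,2]$, each of them has $g_i\ge\delta\psi'(x_i)/4$. For $i=M$, use the first term of (7). The squares of these entries sum to at least $\delta^2/4$.

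None of these bounds uses $g_0$.

*Case $w_{J+1}\le\delta$.* Take $\omega$ from Lemma 6.3. It is nondecreasing with entries in $[0,1]$. Since $y_1=z_1$ and $y_{j+1}-z_{j+1}\le3\min\{z_j,1\}$,
$$
8\le\langle\omega,y\rangle\le4\langle\omega,z\rangle+3\sum_{j=1}^{T-1}(\omega_{j+1}-\omega_j)\le4\langle\omega,z\rangle+3 .
$$
So $\langle\omega,z\rangle\ge5/4$.

Discard the indices in cells beyond $J$, and also discard index $0$ if $x_0=2$. Together they contribute at most $2/r^2\le1/2$ to $\langle\omega,z\rangle$. Summing over the remaining indices gives
$$
\frac34\le\frac{12\mu}{r^2}\sum_iw_{j(i)}^2\psi(x_i)\le3\cdot10^4\sum_ig_i^2 ,
$$
which proves the claim. ∎

### 6.4 From the chain to a smooth loss

Let $D(x)$ be the distance from $(x_1,\dots,x_M)$ to $[-1,\infty)^M$. Define
$$
f=\max\{3B-F+D,\ 2D\}\ge0 .
$$
The bounds on $F$ give three facts:

- If $x_M\le2$, then $f\ge B$.
- If $D=0$, then $f\le3B$.
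- If the first branch attains the maximum, then $D\le3B$ and $f\le6B$.

The function $f$ is $C$-weakly convex. Each of its subgradients is $-\xi$ for some
$$
\xi=\theta g+e,\qquad\theta\in[0,1],\qquad\theta f\le6B,\qquad e\ge0,\qquad\|e\|\le2 . \tag{8}
$$
Here $e$ comes from $D$, so $e_i=0$ if $i=0$ or $x_i>-1$. If $D>0$, then $\|e\|\ge1$. If $D=0$ and $f>0$, then $\theta=1$.

The square $f^2$ is $CB$-weakly convex. To see this, it suffices to find at every $x$ a touching quadratic minorant with curvature at least $-CB$. If $f(x)=2D(x)$, use a tangent of the convex minorant $4D^2$. Otherwise $f(x)\le6B$, and we combine
$$
f(x')^2\ge f(x)^2+2f(x)\big(f(x')-f(x)\big)
$$
with the weak convexity of $f$.

Now fix a number of stages $\nu\ge1$. For $X\in\mathbb R^{M\nu}$, set $X_0=2$ and define
$$
x^{(s)}=2^s(X_{sM},\dots,X_{sM+M}),\qquad f_s=f(x^{(s)}),\qquad H(X)=\sum_{s=0}^{\nu-1}4^{-s}f_s^2 .
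$$
Each summand is $CB$-weakly convex in its own variables, and each variable occurs in at most two summands. So $H$ is $(\Lambda/2)$-weakly convex for $\Lambda=C_1B$, where $C_1\ge216$ is universal. Let $L$ be its envelope from Fact 3.2.

**Lemma 6.5** (Hard loss). The function $L$ is nonnegative, has a $CB$-Lipschitz gradient, and satisfies the following.

1. $cL\le\|\nabla L\|^2\le3200r^2L$ everywhere.
2. Let $t\ge1$. If $X_i=0$ for all $i\ge t$, then $\nabla_iL(X)=0$ for all $i>t$.
3. If $X_{M\nu}=0$, then $L(X)\ge4^{-\nu}L(0)/3>0$.

*Proof.* Smoothness follows from Fact 3.2. Let $X'$ be the minimizer there, and put $\zeta=-\nabla L(X)$. Then
$$
X'=X+\frac\zeta\Lambda,\qquad L(X)=H(X')+\frac{\|\zeta\|^2}{2\Lambda},\qquad\zeta=\sum_s2^{1-s}f_s\,\xi^{(s)} .
$$
All stage quantities are evaluated at $X'$. Each $\xi^{(s)}\ge0$ has the form (8) and is placed on the coordinates of stage $s$. The entry for the constant $X_0$ is deleted.

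*Part 1.* We have $\|\xi^{(s)}\|\le20r$, and each coordinate lies in at most two stages. Hence $\|\zeta\|^2\le3200r^2H(X')\le3200r^2L(X)$.

For the lower bound, call stage $s$ *closed* if $D(x^{(s)})=0$ and $x_0^{(s)}<2$. Call it *open* otherwise. Stage $0$ is open. By (8) and Lemma 6.4, an open stage with $f_s>0$ has $\|\xi^{(s)}\|\ge c$. All these vectors are nonnegative, so
$$
\|\zeta\|^2\ge c\sum_{s\text{ open}}4^{-s}f_s^2 .
$$
Suppose some stage is closed, and let $s$ be the first one. The closed stages contribute at most $12B^24^{-s}$ to $H(X')$. Stage $s-1$ is open and has $x_M^{(s-1)}=x_0^{(s)}/2<1$, so it contributes at least $4B^24^{-s}$.

Thus the open stages always carry at least a quarter of $H(X')$. This gives $H(X')\le C\|\zeta\|^2$. Since $\Lambda\ge1$, it follows that $L(X)\le C\|\zeta\|^2$.

*Part 2.* Let $i\ge t$, and define $s=s(i)$ by $sM<i\le(s+1)M$. Since $X_i'=\zeta_i/\Lambda\ge0$, the vectors $e$ do not contribute to $\zeta_i$. By (8) and Lemma 6.4,
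$$
\Lambda X_i'=\zeta_i\le192BX_i'+12B\,2^{-s}\chi(2^sX_{i-1}').
$$
Since $\Lambda\ge216B$, we obtain
$$
0\le X_i'\le2^{-s-1}\chi(2^sX_{i-1}')\le2^{-s-1}. \tag{9}
$$
For $i>t$, apply (9) to $i-1$. Because $s(i)\le s(i-1)+1$, this gives $2^{s(i)}X'_{i-1}\le1$, where $\chi$ vanishes. Applying (9) to $i$ now gives $X_i'=0$, and so $\zeta_i=0$.

*Part 3.* By (9) with $t=M\nu$, we have $x_M^{(\nu-1)}\le1/2$. Hence $L(X)\ge H(X')\ge4^{1-\nu}B^2$. This also shows $L(0)>0$. Finally, $L(0)\le H(0)\le12B^2$. ∎

### 6.5 Proof of Theorem 4.1

*Choosing parameters.* Multiply $L$ by a constant so that its lower gradient constant becomes $\tau_1^2$. By Lemma 6.5, there is a universal $C_2\ge1$ such that the rescaled loss has all the required properties whenever
$$
C_2r\le\rho\qquad\text{and}\qquad C_2r^2n\le\kappa.
$$
These inequalities hold for
$$
r=\Big\lfloor\min\Big\{\frac\rho{C_2},\sqrt{\log\kappa}\Big\}\Big\rfloor,\qquad
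k=\Big\lceil\frac{\sqrt{\log\kappa}}r\Big\rceil,\qquad
T=\Big\lfloor\frac{\kappa}{80C_2r^22^k}\Big\rfloor .
$$
For large enough $\rho_0$ and $\kappa_0$ we have $r\ge2$. We also have $T\ge2$, because $r^22^k\le2^{1+\sqrt{\log\kappa}}\log\kappa$. Condition (1) holds because $n\le\kappa$. Since $k\le3+2C_2\sqrt{\log\kappa}/\rho$,
$$
M\ge c\kappa2^{-k}\ge c\,\kappa\exp\big(-C\sqrt{\log\kappa}/\rho\big).
$$
Let $\nu$ be the largest integer with $4^{-\nu}/3>\epsilon$. Then $\nu\ge1$ and $\nu\ge c\log(1/\epsilon)$. It remains to defeat every algorithm with $KR<M\nu$.

*Hiding the coordinates.* Give every client the loss $W\mapsto L(O^\top W)$. Here $O$ has orthonormal columns $o_1,\dots,o_{M\nu}$ in dimension $d=M\nu+NKR+1$. This preserves smoothness and both gradient bounds.

Group the queries into $KR$ successive batches of $N$ points, and treat the output as batch $KR+1$. After seeing batch $t$, choose $o_t$ orthogonal to the earlier columns and to all points in batches $1,\dots,t$. At the end, choose any remaining columns orthogonal to all batches.

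A point $W$ in batch $t$ then has $(O^\top W)_i=0$ for all $i\ge t$. By part 2 of Lemma 6.5, its value and gradient depend only on $o_1,\dots,o_t$. So the answers are consistent with all later choices.

The output has $(O^\top W)_{M\nu}=0$. By part 3 of Lemma 6.5, its loss exceeds $\epsilon L(0)$. ∎

## 7 Proof of Our Upper Bound

In one round, the server can obtain $L$ and $\nabla L$ at one point. It therefore suffices to count queries to $L$. We describe a phase that starts at $U$, with $\Delta=L(U)>0$, and finds a point with loss at most $\Delta/4$. Symbols introduced here are local to this section.

### 7.1 One step progress

Put
$$
s=\frac{\tau_1\sqrt\Delta}{8b},\qquad f(x)=\frac{8\sqrt{L(sx)}}{s\tau_1}.
$$
Then $f(U/s)=64\kappa$. The upper gradient bound makes $\sqrt L$ a $(\tau_2/2)$-Lipschitz function, so $f$ is $4\rho$-Lipschitz. The phase stops as soon as it queries a point with $f\le32\kappa$.

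At any point with $f>32\kappa$, we have $bs\le\tau_1\sqrt L/4$. By semi-smoothness, a step of length $s$ against the gradient lowers $L$ by at least
$$
s(\tau_1-a)\sqrt L-bs^2\ge s\tau_1\sqrt L/4.
$$
It therefore lowers $\sqrt L$ by at least $s\tau_1/8$. In rescaled terms, a normalized gradient step of length $1$ lowers $f$ by at least $1$.

### 7.2 Recursive extrapolation

Let $h=\lceil\log_2(128\kappa)\rceil$ and $\gamma=1/(40\rho\sqrt h)$. For $0\le\ell\le h$, define the *margin* of a move from $x$ to $y$ as
$$
\Phi_\ell(x,y)=\min\Big\{1,\frac{f(x)-f(y)}{2^\ell}\Big\}-\frac14\Big\|\frac{y-x}{2^\ell}\Big\|^2-\frac12+\frac\ell{4h}.
$$
Note that $\Phi_\ell\le1$.

> **Algorithm 1.** $\mathrm{Move}_\ell(x)$, where $x$ has already been queried.
>
> 1. If $\ell=0$, query and return $x-\nabla f(x)/\|\nabla f(x)\|$.
> 2. Set $y=\mathrm{Move}_{\ell-1}(x)$, and query $2y-x$.
> 3. If $\Phi_{\ell-1}(y,2y-x)\ge0$, return $2y-x$.
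> 4. Otherwise, return $\mathrm{Move}_{\ell-1}(y)$.

**Lemma 7.1.** Suppose $\mathrm{Move}_\ell(x)$ returns $z$ after $n$ queries. Then $\|z-x\|\le2^\ell$, $\Phi_\ell(x,z)\ge0$, and
$$
n+3\le8\cdot2^\ell(1+\gamma)^{-\ell/2}\sqrt{\Phi_\ell(x,z)} .
$$

*Proof.* We use induction on $\ell$. For $\ell=0$, we have $n=1$ and $\Phi_0(x,z)=1/4$.

For $\ell\ge1$, put
$$
v=\frac{y-x}{2^{\ell-1}},\qquad v'=\frac{z-y}{2^{\ell-1}},\qquad q=\Phi_{\ell-1}(x,y),\qquad q'=\Phi_{\ell-1}(y,z),\qquad\bar q=\frac{q+q'}2.
$$
In both branches, $\|v\|,\|v'\|\le1$ and $q,q'\ge0$. Concavity of $\min\{1,\cdot\}$ and the parallelogram law give
$$
\Phi:=\Phi_\ell(x,z)\ge\bar q+\frac{\|v-v'\|^2}{16}+\frac1{4h}. \tag{10}
$$
This proves the first two claims. For the third, let $n_1$ and $n_2$ be the query counts of the subcalls.

*The extrapolation is accepted.* Then $n+3=n_1+4\le\frac54(n_1+3)$ and $q\le2\Phi$. The claim follows because $\frac54\cdot\frac{\sqrt2}2\le(1+\gamma)^{-1/2}$.

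*The extrapolation is rejected.* Then $n+3\le(n_1+3)+(n_2+3)$. By induction, it suffices to show
$$
\Big(\frac{\sqrt q+\sqrt{q'}}2\Big)^2=\frac{\bar q+\sqrt{qq'}}2\le\frac{\Phi}{1+\gamma}. \tag{11}
$$
If $q'\le\bar q/2$, then $qq'\le\frac34\bar q^2$. The left side of (11) is then at most $0.94\bar q$, which suffices because $\gamma\le1/40$.

If $q'>\bar q/2$, then
$$
\frac{\bar q}2<q'-\Phi_{\ell-1}(y,2y-x)\le\Big(4\rho+\frac12\Big)\|v-v'\|\le5\rho\|v-v'\|,
$$
where the first step uses the rejection, and the second uses the Lipschitz bound on $f$ and $\|v\|,\|v'\|\le1$. By (10) and the AM–GM inequality,
$$
\Phi\ge\bar q+\frac{\bar q^2}{1600\rho^2}+\frac1{4h}\ge(1+\gamma)\bar q .
$$
Since $\sqrt{qq'}\le\bar q$, this proves (11). ∎

### 7.3 Proof of Theorem 4.2

Run $\mathrm{Move}_h(U/s)$. A nonnegative margin at level $h$ means that $f$ has decreased by at least $2^h/4\ge32\kappa$. So the phase stops no later than the end of this call.

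When it stops, at most one call is active at each level. Each active call has completed at most one subcall and made at most one query of its own. By Lemma 7.1, the total number of queries is at most
$$
\sum_{\ell=0}^h8\cdot2^\ell(1+\gamma)^{-\ell/2}\le C2^he^{-\gamma h/4}\le C\kappa\exp\big(-\sqrt{\log\kappa}/(160\rho)\big).
$$
Each phase divides the loss by at least $4$. Hence $\lceil\log_4(1/\epsilon)\rceil$ phases suffice. ∎

## 8 Discussion and Conclusion

The upper half of the no-critical-point condition is worth a factor of $\exp(\Theta(\sqrt{\log\kappa}/\rho))$ in sequential steps. The linear dependence on $b$ in [LSTZ22] can therefore be improved under the same assumptions. It cannot be replaced by $b^{1-c}$, even for smooth losses, identical clients and a constant ratio $\tau_2/\tau_1$.

Several questions remain open:

- The constants in our two exponents differ, and the lower bound does not cover $1<\rho<\rho_0$.
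- The lower bound is proved for deterministic algorithms in high dimension. The algorithm uses exact values and gradients.
- The lower bound counts $KR$, so it settles the number of rounds for fixed $K$. We do not determine the number of rounds that heterogeneous clients need when local computation is unlimited.
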